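\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Stability Proof for Replicator--Dinkelbach Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicator--Dinkelbach dynamics allocates a population among tasks while
estimating the best achievable reward per unit time. For strongly concave
rewards, convex positive execution times, and an interior optimum with
nonnegative reward rate, Abdelraouf, Srivastava, and Gupta showed by singular
perturbation that the optimum is locally exponentially stable if the estimate
is updated slowly enough. We prove this theorem with a single linearization.
The reward rate is stationary at its maximizer, so the Jacobian is block
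triangular, and one weighted sum shows that its eigenvalues are negative. The
proof works for every positive update gain and needs two continuous
derivatives in place of three. When the total reward is nonnegative, a separate
short argument gives convergence, again for every positive gain, from every
interior allocation and nonnegative initial estimate.
\end{abstract}

\begin{IEEEkeywords}
Replicator dynamics, Dinkelbach method, exponential stability, task allocation.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Learning in congestion games is usually analyzed through a potential
function~\cite{rosenthal,monderer}. Such a function need not exist when agents
value reward per unit time. Abdelraouf, Srivastava, and Gupta~\cite{asg}
restore it with Dinkelbach's method~\cite{dinkelbach}, which replaces a ratio
$R/T$ by a difference $R-\rho T$. In their population model, the allocation $x$
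follows the replicator dynamics for this difference, and $\rho$ tracks the
current ratio with gain $\varepsilon$.

Their main stability result~\cite[Thm.~5]{asg} states that, under concavity and
interiority assumptions, the optimum is locally exponentially stable for all
sufficiently small $\varepsilon>0$. Its proof, the only earlier one known to
us, has four parts. The implicit function theorem shows that the maximizer of
$R-\rho T$ depends smoothly on $\rho$. A relative-entropy estimate gives
stability of the fast subsystem, uniformly in $\rho$. A reduced slow equation
is then analyzed. Finally, a singular-perturbation
theorem~\cite[Thm.~11.4]{khalil} controls the feedback between the two
subsystems.

To first order, however, there is no feedback loop to control. The allocation
enters the equation for $\rho$ only through $R/T$, whose derivative along the
simplex vanishes at an interior maximizer. Using this fact at the outset makes
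all four parts unnecessary.

The ingredients of our argument are classical. The same stationarity underlies
the superlinear convergence of Dinkelbach's iteration~\cite{schaible}, and it
appears for the reduced equation in the proof of~\cite[Thm.~4]{asg}. Linear
stability of the replicator dynamics at a regular evolutionarily stable state
is due to Taylor and Jonker~\cite{taylor}; see also~\cite[Ch.~8]{sandholm}. We
prove the case we need directly, using the weights of Shahshahani's
metric~\cite{shahshahani}. In discrete time, Bo\c{t} and Csetnek~\cite{bot}
study fractional programming methods that update the parameter without solving
the inner problem.

This note makes two contributions. First, we give a short proof
of~\cite[Thm.~5]{asg} that holds for every $\varepsilon>0$ under weaker
assumptions. Beyond calculus and linear algebra, it uses only Lyapunov's
linearization theorem. Second, when $R\geq0$ on the simplex, we show that the
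coupled system converges from every interior allocation with $\rho(0)\geq0$.
The first result does not depend on the second.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Replicator--Dinkelbach Dynamics}

We use the model of~\cite{asg}. An allocation among $M$ tasks is a point of
$\Delta_M=\{x\in\mathbb R_{\geq0}^M:\sum_jx_j=1\}$. Its total reward and
execution time are
\[
  R(x)=\sum_{j=1}^M B_j(x_j),\qquad T(x)=\sum_{j=1}^M H_j(x_j).
\]

\begin{assumption}\label{ass:regular}
The functions $B_j,H_j$ are $C^2$ on a neighborhood of $[0,1]$. On $[0,1]$ they
satisfy $B_j''\leq-\mu<0$ and $H_j''\geq0$, and $T>0$ on $\Delta_M$.
\end{assumption}

Write $J=R/T$ for the reward rate, $\rho^\star=\max_{\Delta_M}J$ for its
optimal value, and $W^\rho=R-\rho T$. The task payoffs and their mean are
\[
  u_j^\rho(x)=B_j'(x_j)-\rho H_j'(x_j),\qquad
  \bar u^\rho(x)=\sum_{j=1}^M x_ju_j^\rho(x),
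\]
so that $u^\rho=\nabla W^\rho$. For a gain $\varepsilon>0$, the dynamics is
\begin{subequations}\label{eq:system}
\begin{align}
  \dot x_j&=x_j\bigl(u_j^\rho(x)-\bar u^\rho(x)\bigr),
     \qquad j=1,\dots,M,\label{eq:x}\\
  \dot\rho&=\varepsilon\bigl(J(x)-\rho\bigr).\label{eq:rho}
\end{align}
\end{subequations}
As in~\cite{asg}, the state space is $\Delta_M\times\mathbb R$, and stability
is understood relative to it. Whenever $\sum_jx_j=1$, the vector field
in~\eqref{eq:x} lies in the tangent space
\[
  Z=\Bigl\{v\in\mathbb R^M:\sum_jv_j=0\Bigr\}.
\]

If $\rho^\star\geq0$, then $W^{\rho^\star}$ is strictly concave and has a
unique maximizer $x^\star$ on $\Delta_M$, denoted $x^\star(\rho^\star)$
in~\cite{asg}. The function $W^{\rho^\star}=T\,(J-\rho^\star)$ is nonpositive
and vanishes exactly at the maximizers of $J$. Hence
\begin{equation}\label{eq:opt}
  J(x^\star)=\rho^\star.
\end{equation}

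\begin{assumption}\label{ass:interior}
We have $\rho^\star\geq0$, and $x_j^\star>0$ for all $j$.
\end{assumption}

Both assumptions follow from their counterparts in~\cite{asg}, which require
$C^3$ data and an interior maximizer of $W^\rho$ for every $\rho$ in a compact
interval $\mathcal I\subset\mathbb R_{\geq0}$ containing $\rho^\star$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exponential Stability via Linearization}

We recall Lyapunov's linearization theorem~\cite[Ch.~9, \S1]{hirsch}. Let
$z^\star$ be an equilibrium of a $C^1$ vector field on an open subset of a
finite-dimensional affine space, and let $\kappa>0$. If every eigenvalue of the
Jacobian at $z^\star$ has real part less than $-\kappa$, then $z^\star$ is
\emph{locally exponentially stable with rate $\kappa$}: there are $C,\delta>0$
such that $\|z(0)-z^\star\|<\delta$ implies
\[
  \|z(t)-z^\star\|\leq Ce^{-\kappa t}\|z(0)-z^\star\|
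  \qquad\text{for all }t\geq0.
\]

To state the rate, define
\[
  q_j=\rho^\star H_j''(x_j^\star)-B_j''(x_j^\star),\qquad
  \gamma=\min_j x_j^\star q_j.
\]
The two assumptions give $q_j\geq\mu$ and $\gamma>0$.

\begin{theorem}[Exponential stability for every gain]\label{thm:main}
Under Assumptions~\ref{ass:regular} and~\ref{ass:interior}, and for every
$\varepsilon>0$, the point $(x^\star,\rho^\star)$ is a locally exponentially
stable equilibrium of~\eqref{eq:system}, with any rate
$0<\kappa<\min\{\varepsilon,\gamma\}$.
\end{theorem}

\begin{proof}
The interior point $x^\star$ maximizes both $W^{\rho^\star}$ and $J$, so both
have zero derivative along $Z$ there. For $W^{\rho^\star}$, this says that the
payoffs $u_j^{\rho^\star}(x^\star)$ are all equal, and hence equal to their
mean. Together with~\eqref{eq:opt}, it makes $(x^\star,\rho^\star)$ an
equilibrium. For $J$, it says that the Jacobian of the $C^1$
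system~\eqref{eq:system}, acting on $Z\times\mathbb R$, has the form
\begin{equation}\label{eq:jacobian}
  \begin{bmatrix}A&*\\0&-\varepsilon\end{bmatrix},\qquad A:Z\to Z.
\end{equation}
Its eigenvalues are therefore $-\varepsilon$ and those of $A$.

The factor $u_j^\rho-\bar u^\rho$ in~\eqref{eq:x} vanishes at the equilibrium,
so the product rule gives
\[
  (Av)_j=-x_j^\star\bigl(q_jv_j+\ell(v)\bigr),
\]
where $\ell(v)=\nabla\bar u^{\rho^\star}(x^\star)^\top v$ does not depend on
$j$. Suppose $Av=\lambda v$ with $0\neq v\in\mathbb C^M$ and $\sum_jv_j=0$.
Multiply the $j$th equation by the complex conjugate of $v_j/x_j^\star$ and sum
over $j$. The terms containing $\ell(v)$ add up to zero, leaving
\[
  \lambda\sum_j\frac{|v_j|^2}{x_j^\star}
  =-\sum_jq_j|v_j|^2
  \leq-\gamma\sum_j\frac{|v_j|^2}{x_j^\star}.
\]
Hence $\lambda$ is real and $\lambda\leq-\gamma$, and the linearization theorem
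applies.
\end{proof}

Thus, \cite[Thm.~5]{asg} holds with no upper bound on the gain. Moreover,
$-\varepsilon$ is always an eigenvalue and $A$ does not depend on
$\varepsilon$, so lowering the gain never improves the decay rate of the
linearized system.

\begin{remark}
The zero block in~\eqref{eq:jacobian} comes from~\eqref{eq:rho} alone.
Replace~\eqref{eq:x} by any $C^1$ rule $\dot x=f(x,\rho)\in Z$ for which
$x^\star$ is a locally exponentially stable equilibrium at the single value
$\rho=\rho^\star$. The corresponding block $A$ is then
Hurwitz~\cite[Cor.~4.3]{khalil}, so the coupled equilibrium is locally
exponentially stable for every $\varepsilon>0$. This removes the small-gain
condition from~\cite[Remark~1]{asg} as well.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Global Convergence for Nonnegative Rewards}

We next complement Theorem~\ref{thm:main} with a result for distant initial
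conditions. We use the variance identity for replicator
dynamics~\cite{hofbauer} and the logarithmic form of the Lyapunov function of
Hofbauer, Schuster, and Sigmund~\cite{hss}. Both are applied in~\cite{asg} with
$\rho$ frozen. The additional observation here is that, when $\rho$ moves, the
variance identity allows it to change direction at most once.

\begin{theorem}\label{thm:global}
Suppose Assumption~\ref{ass:regular} holds and $R\geq0$ on $\Delta_M$. For
every $\varepsilon>0$, each solution of~\eqref{eq:system} with
$x(0)\in\operatorname{int}(\Delta_M)$ and $\rho(0)\geq0$ converges to
$(x^\star,\rho^\star)$. Here $x^\star$ may lie on the boundary of $\Delta_M$.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:x} preserves $\sum_jx_j=1$ and the positivity of each $x_j$.
Integrating~\eqref{eq:rho} gives
\begin{equation}\label{eq:filter}
  \rho(t)=e^{-\varepsilon t}\rho(0)
  +\varepsilon\int_0^te^{-\varepsilon(t-s)}J(x(s))\,ds.
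\end{equation}
Since $0\leq J\leq\rho^\star$, it follows that
\begin{equation}\label{eq:bounds}
  0\leq\rho(t)\leq\rho^\star+e^{-\varepsilon t}\rho(0).
\end{equation}
In particular, the solution is bounded and exists for all $t\geq0$.

Let $w(t)=W^{\rho(t)}(x(t))=T(x)\dot\rho/\varepsilon$. Then
\[
  \dot w=\sum_jx_j\bigl(u_j^\rho-\bar u^\rho\bigr)^2-T(x)\dot\rho
  \geq-\varepsilon w.
\]
So $e^{\varepsilon t}w(t)$ is nondecreasing, and $w$ is either always negative
or eventually nonnegative. Hence $\rho$ is eventually monotone. As $\rho$ is
bounded, $|\dot\rho|$ is integrable on $[0,\infty)$, and so is $|w|$.

Now let $V=-\sum_jx_j^\star\log x_j\geq0$. Because $\rho\geq0$, the function
$W^\rho$ is $\mu$-strongly concave. Therefore
\begin{align*}
  \dot V&=\nabla W^\rho(x)^\top(x-x^\star)\\
  &\leq W^\rho(x)-W^\rho(x^\star)-\tfrac\mu2\|x-x^\star\|^2\\
  &=w+(\rho-\rho^\star)T(x^\star)-\tfrac\mu2\|x-x^\star\|^2,
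\end{align*}
where the last line uses~\eqref{eq:opt}. Integrating, and using $V\geq0$
and~\eqref{eq:bounds}, we obtain
\[
  \frac\mu2\int_0^\infty\!\|x-x^\star\|^2dt
  \leq V|_{t=0}+\int_0^\infty\!|w|\,dt+\frac{\rho(0)T(x^\star)}{\varepsilon}.
\]
Thus $\|x-x^\star\|^2$ is integrable. It is also uniformly continuous, since
$x$ and $\dot x$ are bounded. By Barbalat's lemma~\cite[Lemma~8.2]{khalil}, a
function with these two properties tends to zero. Hence $x(t)\to x^\star$ and
$J(x(t))\to\rho^\star$, and~\eqref{eq:filter} gives $\rho(t)\to\rho^\star$.
\end{proof}

If $x^\star$ is interior, each of these solutions eventually enters the
neighborhood supplied by Theorem~\ref{thm:main}, and so converges
exponentially.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical Example}

Consider the three-task instance of~\cite[Sec.~VI]{asg}, in which
$B_j(s)=\alpha_j(1-e^{-\beta_js})$ and $H_j(s)=c_js+d_js^2$, with
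\begin{align*}
  \alpha&=(10,\,7,\,5.5),&\beta&=(4,\,2.5,\,1.5),\\
  c&=(1.2,\,0.8,\,0.5),&d&=(3,\,1.2,\,0.5).
\end{align*}
The optimum reported there is $x^\star\approx(0.1920,0.2797,0.5282)$ with
$\rho^\star\approx11.1941$. Substituting these values into
$q_j=2\rho^\star d_j+\alpha_j\beta_j^2e^{-\beta_jx_j^\star}$ gives
\[
  (x_j^\star q_j)_{j=1}^3\approx(27.1,\,13.6,\,8.9),\qquad\gamma\approx8.9.
\]
At the gain $\varepsilon=0.05$ used in~\cite{asg}, the slowest eigenvalue
of~\eqref{eq:jacobian} is therefore $-0.05$. At $\varepsilon=5$ it is $-5$, a
hundredfold increase in the local decay rate. Since $B_j\geq0$ on $[0,1]$,
Theorem~\ref{thm:global} also applies, and gives convergence at either gain
from every interior allocation with $\rho(0)\geq0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

At an interior optimum, the replicator--Dinkelbach dynamics has a block
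triangular Jacobian. Under the assumptions of~\cite{asg}, this reduces local
exponential stability to one eigenvalue computation, valid for every positive
gain. For nonnegative total reward, convergence from interior allocations and
nonnegative initial estimates likewise needs no separation of time scales. Both
results concern continuous time; admissible step sizes for a discrete
implementation require a separate analysis.

\begin{thebibliography}{99}

\bibitem{rosenthal}
R.~W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,''
\emph{Int. J. Game Theory}, vol.~2, no.~1, pp.~65--67, 1973.

\bibitem{monderer}
D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.},
vol.~14, no.~1, pp.~124--143, 1996.

\bibitem{asg}
H.~Abdelraouf, V.~Srivastava, and V.~Gupta, ``Reward-rate congestion games and
replicator--Dinkelbach dynamics,'' arXiv:2609.28240, 2026.

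\bibitem{dinkelbach}
W.~Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Sci.},
vol.~13, no.~7, pp.~492--498, 1967.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{schaible}
S.~Schaible, ``Fractional programming. II, On Dinkelbach's algorithm,''
\emph{Management Sci.}, vol.~22, no.~8, pp.~868--873, 1976.

\bibitem{taylor}
P.~D. Taylor and L.~B. Jonker, ``Evolutionarily stable strategies and game
dynamics,'' \emph{Math. Biosci.}, vol.~40, no.~1--2, pp.~145--156, 1978.

\bibitem{sandholm}
W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press,
2010.

\bibitem{shahshahani}
S.~Shahshahani, ``A new mathematical framework for the study of linkage and
selection,'' \emph{Mem. Amer. Math. Soc.}, vol.~17, no.~211, 1979.

\bibitem{bot}
R.~I. Bo\c{t} and E.~R. Csetnek, ``Proximal-gradient algorithms for fractional
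programming,'' arXiv:1601.08166, 2016.

\bibitem{hirsch}
M.~W. Hirsch and S.~Smale, \emph{Differential Equations, Dynamical Systems, and
Linear Algebra}. Academic Press, 1974.

\bibitem{hofbauer}
J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics}.
Cambridge University Press, 1998.

\bibitem{hss}
J.~Hofbauer, P.~Schuster, and K.~Sigmund, ``A note on evolutionary stable
strategies and game dynamics,'' \emph{J. Theor. Biol.}, vol.~81,
pp.~609--612, 1979.

\end{thebibliography}

\end{document}
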